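# A Discontinuous Minimax Rate for Influence in Network Hawkes Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a network must be observed before its influence, the mean size of the cascade started by one event, can be measured. The model is a linear Hawkes process on a known network of $m$ users, each following at most $d$ others, observed for a time $T$ at most polynomial in $m$. Kernels and backgrounds are smooth and may differ across all edges and users, and the branching matrix has row and column sums bounded below one. If $T$ exceeds $d$ by a polylogarithmic factor, an explicit estimator attains the rate $\sqrt{d/(mT)}$, up to logarithms, on every such network. This rate is minimax, and no latent groups are needed. If $d/T$ exceeds every power of $\log m$, there are networks on which every estimator has worst-case error $m^{-o(1)}$. The minimax error therefore falls from $m^{-o(1)}$ to $m^{-1/2+o(1)}$ as $T$ crosses $d$. When $d/T$ is a power of $m$, the lower bound holds with a bounded number of latent groups, provided kernel shapes may depend on the pair of groups. A smaller jump is proved for almost every Erdős–Rényi network of degree $m^\alpha$, $0<\alpha<1$.

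## 1. INTRODUCTION

Event times on a social network are often collected in order to measure influence: how many further posts does one post eventually cause? In a linear Hawkes process with branching matrix $B$, the answer is a sum of entries of $(I-B)^{-1}$. Fang, Xu, Xu, Zhu and Guan (2020) made these sums a principal output of their analysis of 2,038 Sina Weibo users. A user in their data follows about 55 others on average, and most users post fewer than 200 times, so each edge is poorly measured. Their group network Hawkes process (GNHP) responds by pooling users into a few latent groups. Its theory assumes that the observation time $T$ dominates the maximal degree $d$.

This leaves two questions. Are the groups needed to measure influence? And is a long observation needed? One might expect the number of users $m$ to compensate for a small $T$. Influence is an average over the network, and the parametric benchmark $\sqrt{d/(mT)}$ is small even for $T=1$ when $d\ll m$.

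We answer both questions for smooth Hawkes networks with subcritical row and column sums. Write $d=m^{\alpha}$ and $T=m^{\tau}$. The minimax error, taken over the worst network of degree $d$, is

$$
m^{-o(1)}\quad\text{if }\tau<\alpha,\qquad\qquad m^{-(1+\tau-\alpha)/2+o(1)}\quad\text{if }\tau>\alpha .
$$

Above the threshold, the benchmark is attained with a separate unknown kernel on every edge. Below it, no polynomial rate is possible, however small $\alpha>0$ is. The exponent jumps from $0$ to $-1/2$. On Erdős–Rényi networks we prove a lower bound of order $T^{-1/2}$, up to logarithms, below the threshold, so the exponent also jumps there when $\alpha<1$.

The main contribution is the lower bound. We first build a small network in which a chain of confounders conceals a causal effect. Placing many copies side by side would multiply the little information that leaks from each. We instead merge the copies in stages, and show by a transport inequality that each stage multiplies the information by only a polylogarithmic factor.

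Section 2 introduces the model and reviews related work. Section 3 describes the estimator, Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2. INFLUENCE IN A NETWORK HAWKES PROCESS

### 2.1 Background on Network Hawkes Processes

Let $A=(a_{ij})$ be a known adjacency matrix, with $a_{ij}=1$ when user $i$ follows user $j$ and $a_{ii}=0$. The degree of the network is $\max_i d_i$, where $d_i=\sum_ja_{ij}$. We observe counting processes $N_1,\dots,N_m$ on $[0,T]$ with conditional intensities

$$
\lambda_i(t)=\mu_i(t)+\sum_{j=1}^m\int_{[0,t)}h_{ij}(t-s)\,dN_j(s).\tag{1}
$$

Here $h_{ij}\ge0$, and $h_{ij}=0$ unless $j=i$ or $a_{ij}=1$. The martingales $M_i$ are defined by $dM_i=dN_i-\lambda_i\,dt$.

**Notation.** Put $L=\log m$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2$ norm of a function or the norm of an operator. The indicator vector of a set $S$ of users is $\mathbf 1_S$.

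### 2.2 Branching Structure and Latent Groups

Let $B_{ij}=\int_0^\infty h_{ij}$. By the cluster representation of Hawkes and Oakes (1974), the family started by one event of user $j$ contains on average $[(I-B)^{-1}]_{ij}$ events of user $i$; see Theorem 1 of Fang et al. (2020). Our targets are

$$
\psi_{S,S'}=\frac1m\mathbf 1_{S'}^\top(I-B)^{-1}\mathbf 1_S,\qquad \psi=\frac1m\mathbf 1^\top(I-B)^{-1}\mathbf 1 .
$$

The first is the influence of $S$ on $S'$. The second is the average node-to-network influence.

We say that a parameter *has $G$ groups* if there are labels $g_i\in\{1,\dots,G\}$ such that

$$
\mu_i=\mu^{(g_i)},\qquad h_{ii}=h^{(g_i)},\qquad h_{ij}=h^{(g_i,g_j)}/d_i\quad\text{when }a_{ij}=1.\tag{2}
$$

The GNHP has this form, with the additional restriction that the shape of $h^{(g,g')}$ is parametric and depends only on $g$.

### 2.3 Comparisons with Existing Literature

Fang et al. (2020) prove consistency for $B$ when $T$ dominates $d$. They obtain root-$mT$ inference under exact recovery of the groups and a curvature condition. Embrechts and Kirchner (2016) study cascade coefficients of Hawkes graphs, and Achab et al. (2018) estimate $(I-B)^{-1}$ from cumulants. Guo and Perković (2020) treat the analogous total effects in linear causal models of fixed dimension.

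For growing networks, Wang, Kolar and Shojaie (2020) give inference for individual coefficients. Mossel and Sridhar (2026) and Linkerhägner et al. (2026) recover sparse unknown graphs in polylogarithmic and logarithmic time, respectively. Delattre and Fournier (2016) estimate the density of a homogeneous random graph. Hayes and Levin (2024) show that large degrees slow the estimation of a scalar peer effect. None of these works determines the minimax rate for influence.

The closest lower bounds concern explained variance in linear regression with unknown design covariance (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). There, high accuracy requires a sample size nearly equal to the dimension. For $d$ of order $m$, our Theorem 2 is similar in spirit. The new phenomenon arises for $m\gg d$. The data then comprise $m$ regressions of dimension only $d$, and averaging over them gives the full gain above the threshold but no polynomial gain below it.

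Our estimator combines a continuous-time form of the decorrelation method of Deshpande et al. (2018) with value iteration on fresh samples (Kearns and Singh, 1999). Its analysis uses the persistent excitation argument of adaptive control (Anderson, 1977). The lower bound draws on concealment of effects by confounding (Robins et al., 2003), the method of two fuzzy hypotheses (Tsybakov, 2009), and moment matching by Gauss quadrature (Wu and Yang, 2020).

## 3. INFLUENCE ESTIMATION

### 3.1 Basis Approximation

Let $\varphi_q(t)=\sqrt2\,e^{-t}\mathrm{Lag}_q(2t)$, $q\ge0$, be the orthonormal Laguerre functions on $[0,\infty)$. Let $e_q$, $q\ge0$, be the orthonormal trigonometric system of period one. Put $p=\lceil L^2\rceil$.

The regressor vector $X_i(t)$ of user $i$ has entries

$$
\sqrt d\,e_q(t)\qquad\text{and}\qquad\int_{[0,t)}\varphi_q(t-s)\,dN_j(s),
$$

where $q<p$ and $j$ ranges over $i$ and the users that $i$ follows. For $x\in\mathbb R^m$, let $c_i(x)$ have corresponding entries $0$ and $x_j\int_0^\infty\varphi_q$. If $\lambda_i\approx\theta_i^\top X_i$, then $(Bx)_i\approx c_i(x)^\top\theta_i$.

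### 3.2 A Sequential Algorithm

The vector $(I-B)^{-1}\mathbf 1_S$ is the fixed point of $x\mapsto \mathbf 1_S+Bx$. We carry out each iteration on a new stretch of data.

Divide $[T/2,T]$ into $p$ equal blocks, choose a step size $\kappa>0$, and set $x^{(0)}=0$. On block $l=1,\dots,p$, do the following for each user $i$.

1. Solve $\dot w=-\kappa X_iX_i^\top w$, starting from $w=c_i(x^{(l-1)})$ at the left end of the block.
2. Set $x_i^{(l)}=\mathbf 1_S(i)+\kappa\int_{\text{block }l}w^\top X_i\,dN_i$, truncated to $[-L,L]$.

The estimator is $\widehat\psi_{S,S'}=m^{-1}\mathbf 1_{S'}^\top x^{(p)}$. It requires only linear differential equations of dimension at most $p(d+2)$. Since the weights are predictable, the errors of different users are orthogonal martingales, up to a negligible bias.

## 4. THEORETICAL PROPERTIES

### 4.1 Technical Assumptions

Fix $K\ge2$ and $\rho\in[1/2,1)$.

**Assumption 1.** Every row sum and every column sum of $B$ is at most $\rho$.

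**Assumption 2.** We have $h_{ij}=\sum_q\theta_{ijq}\varphi_q$, with $\sum_j(|\theta_{ijq}|+|\theta_{jiq}|)\le K\rho^q$ for all $i$ and $q$.

**Assumption 3.** We have $\mu_i(t)\ge1/K$ and $|\mu_i(t)-\sum_q\nu_{iq}e_q(t)|\le Ke^{-t/K}$, with $|\nu_{iq}|\le K\rho^q$.

The row condition is the stability assumption of the GNHP. The column condition excludes users of unbounded influence. For suitable $K$ and $\rho$, Assumption 2 covers exponential kernels with unknown edge-specific rates in a compact subset of $(0,\infty)$. Assumption 3 allows each user a periodic rhythm and an unknown transient, such as the effect of events before time zero.

Let $\mathcal P(A)$ be the set of parameters satisfying Assumptions 1–3. For $1\le d<m$ and $T\ge1$, define

$$
\mathcal R(A,T)=\inf_{\widehat\psi}\sup_{\mathcal P(A)}\{E(\widehat\psi-\psi)^2\}^{1/2},\qquad
\mathcal R(m,d,T)=\max_{A\text{ of degree}\le d}\mathcal R(A,T).
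$$

All statements are for $m$ sufficiently large in terms of $K$ and $\rho$.

### 4.2 Convergence Rate When $T$ Exceeds $d$

**Theorem 1.** *There are absolute constants $C_1,C_2,c>0$ such that the following hold.*

*(a) Let $dL^{C_2}\le T\le m^K$ and $\kappa=L^{C_1}/T$. For every network $A$ of degree at most $d$ and all sets $S,S'$,*

$$
\sup_{\mathcal P(A)}E(\widehat\psi_{S,S'}-\psi_{S,S'})^2\le L^{C_2}\frac d{mT}.
$$

*(b) For every $T\ge1$, $\mathcal R(m,d,T)\ge c\sqrt{d/(mT)}$. This bound holds already for a submodel with two known groups and one unknown scalar.*

The proof is in Section B. Thus, above the threshold, complete heterogeneity costs at most a polylogarithmic factor in minimax risk.

### 4.3 Lower Bounds When $T$ Is Below $d$

**Theorem 2.** *There are absolute constants $C_3,C_4$ such that the following holds. Suppose that $\Delta=d/T\ge L^{C_3}$, and let $k$ be the smallest even integer with $k\ge8L/\log\Delta$. There is a network $A$ of degree at most $d$ on which every estimator $\widehat\psi$ satisfies*

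$$
P\big(|\widehat\psi-\psi|\ge L^{-C_4k}\big)\ge1/3
$$

*at some parameter in $\mathcal P(A)$ with at most $3k^2$ groups. In particular,*

$$
\mathcal R(m,d,T)\ge\tfrac12\,m^{-10C_4\log L/\log\Delta}.
$$

The proof is in Sections C and D. The bound is $m^{-o(1)}$ whenever $d/T$ exceeds every power of $\log m$. If $T\le dm^{-\epsilon}$ for a fixed $\epsilon>0$, it is a negative power of $\log m$, and the number of groups is at most $300/\epsilon^2$.

Since $\psi$ is bounded, the two theorems determine the exponent of the risk.

**Corollary 1.** *Let $d=m^{\alpha+o(1)}$ and $T=m^{\tau+o(1)}$, with $0<\alpha\le1$ and $0\le\tau<K$. Then*

$$
\lim_{m\to\infty}\frac{\log\mathcal R(m,d,T)}{\log m}=
\begin{cases}0,&\tau<\alpha,\\[2pt]-(1+\tau-\alpha)/2,&\tau>\alpha.\end{cases}
$$

Theorem 2 uses a designed network and designed kernels. The existence of a jump requires neither.

**Theorem 3.** *Fix $\epsilon>0$ and let $1\le T\le dm^{-\epsilon}$. Let the off-diagonal entries of $A$ be independent Bernoulli$(d/m)$ variables. With probability tending to one,*

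$$
\mathcal R(A,T)\ge L^{-C(\epsilon)}\,T^{-1/2}.
$$

*This remains true when all kernels are known to be multiples of $e^{-t}$.*

The proof is in Section E. These networks have degree at most $2d$ with probability tending to one. By Theorem 1, their risk exponent is below $-1/2$ for $\tau>\alpha$. By Theorem 3, it is above $-\alpha/2$ for $\tau<\alpha$.

## 5. DISCUSSION

For measuring influence, the requirement that $T$ dominate $d$ is intrinsic in the minimax sense. Once it holds, groups are unnecessary. When it fails polynomially, a bounded number of groups of the form (2) does not by itself restore a polynomial rate.

The results have several limits. Theorem 2 excludes polynomial rates, but does not exclude consistency at a logarithmic rate. Its groups differ mainly through their interactions, so they violate the separation condition (Assumption 6) of Fang et al. (2020), and its kernels are not single exponentials. Stronger restrictions of either kind may permit faster estimation. We have not determined the exact rate on Erdős–Rényi networks below the threshold, the behavior inside the transition window, or the effect of users with unbounded influence.

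## SUPPLEMENTARY MATERIAL

### A. Preliminaries

Constants $C,c$ may change from line to line. Multiplicative constants may depend on $K$ and $\rho$, while exponents of $L$ are absolute. Throughout, $T\le m^K$.

A quantity is *negligible* if it is eventually smaller than every negative power of $m$. We write $X\prec x$ if $|X|\le L^Cx$ outside an event of negligible probability, uniformly in all indices and parameters. Every variable to which we apply this notation has each of its moments bounded by a power of $m$. Such bounds therefore pass to second moments, conditional expectations, integrals over $[0,T]$, and maxima over polynomially many indices.

We use four standard facts.

**(F1)** If the entries of a predictable integrand $f$ are $\prec x$ uniformly in time, and the predictable variation of $\int f^\top dM$ is $\prec v$, then $\int f^\top dM\prec\sqrt v+x$. This is Bernstein's inequality for martingales (van de Geer, 1995).

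**(F2)** Let $X_1,\dots,X_n$ be independent vectors in a separable Hilbert space, with $n\le m^C$, $\|X_j\|^2\prec x$ and $\|\sum_jE\,X_j\otimes X_j\|\le v$. Then

$$
\Big\|\sum_j(X_j\otimes X_j-E\,X_j\otimes X_j)\Big\|\prec\sqrt{xv}+x.
$$

This follows from the intrinsic-dimension Bernstein inequality (Tropp, 2015, Theorem 7.3.1; Minsker, 2017). Truncate at $\|X_j\|^2\le x'=L^Cx$, and bound the variance by $x'\sum_jE\,X_j\otimes X_j+x'^2\Pi$, with $\Pi$ a rank-one projection. This bound has intrinsic dimension at most $n+1$.

**(F3)** Call a density $\pi_0$ *strongly log-concave* if $-\log\pi_0(u)-|u|^2/4$ is convex. Its marginals then have the same property (Brascamp and Lieb, 1976). Moreover,

$$
\mathrm{Var}_{\pi_0}f\le2E_{\pi_0}|\nabla f|^2,\qquad
W_2^2(\pi,\pi_0)\le4\,\mathrm{KL}(\pi\|\pi_0)\le4E_\pi|\nabla\log(\pi/\pi_0)|^2 .
$$

These are the Poincaré, Talagrand and logarithmic Sobolev inequalities (Bakry, Gentil and Ledoux, 2014).

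**(F4)** The Kullback–Leibler divergence of a Poisson process with intensity $\lambda$ from one with intensity $\lambda'\ge1/2$ is at most $2\|\lambda-\lambda'\|^2$.

The Laguerre functions have generating function $\sum_q\varphi_q(t)x^q=\sqrt2(1-x)^{-1}e^{-t(1+x)/(1-x)}$. Cauchy's estimate on $|x|=(q+1)/(q+2)$ gives

$$
|\varphi_q(t)|\le C(q+1)e^{-t/(2q+3)}.\tag{3}
$$

By Assumption 2 and the Schur test, it follows that $\int_0^\infty\|h(t)\|\,dt\le C$, where $h=(h_{ij})$.

**Lemma 1.** *For parameters in $\mathcal P(A)$, $N_i(I)\prec1$ for each unit interval $I$, and $\sup_t\lambda_i(t)\prec1$. For a bounded deterministic vector function $f$,*

$$
\int_{[0,t)}f(t-s)^\top\{dN(s)-E\,dN(s)\}=\int_{[0,t)}\widetilde f(t-s)^\top dM(s),\qquad \widetilde f=f+h^\top*\widetilde f.\tag{4}
$$

*Proof.* Let $v_j(t)$ be the log moment generating function, at $s>0$, of the contribution to $N_i(I)$ of a family started at $(j,t)$. Then

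$$
v_j(t)=s1\{j=i,t\in I\}+\sum_l\int h_{lj}(t'-t)(e^{v_l(t')}-1)\,dt'.
$$

Put $\rho'=(1+\rho)/2$. Choose $s$ so that $e^v-1\le\rho'v/\rho$ for $0\le v\le s/(1-\rho')$. Induction over generations gives $\sup v\le s/(1-\rho')$ from the column sums. It then gives $\sum_j\int v_j\le s/(1-\rho')$ from the row sums. Hence

$$
Ee^{sN_i(I)}=\exp\Big\{\sum_j\int\mu_j(e^{v_j}-1)\Big\}\le C.
$$

This proves the first claim, and (3) gives the second. For (4), solve the Volterra equation $\lambda-E\lambda=h*dM+h*(\lambda-E\lambda)$. ∎

### B. Proof of Theorem 1

Fix a user $i$ and write $X=X_i$. Let $\theta_i$ collect the coefficients $\nu_{iq}/\sqrt d$ and $\theta_{ijq}$ with $q<p$. By Lemma 1 and (3), $\sup_t|X(t)|^2\prec d$. Also $|\theta_i|\le C$, and $\sup_{t\ge T/2}|\lambda_i-\theta_i^\top X|$ has negligible moments.

*Step 1: excitation.* Put $t_0=2p^2$. Let $v$ be measurable at time $s$ and bounded by a power of $m$. We claim that

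$$
E|v|^2\le L^CE\int_s^{s+t_0}(v^\top X)^2dt+\text{negligible}.\tag{5}
$$

Split $v$ into its background part $v'$ and its kernel part $v''$, and put $f_j=\sum_qv''_{jq}\varphi_q$. Orthonormality and (3) give $\int_0^{p^2}|f|^2\ge|v''|^2/2$. Since $f=\widetilde f-h^\top*\widetilde f$, Young's inequality gives $\int_0^{p^2}|\widetilde f|^2\ge c|v''|^2$.

All intensities are at least $1/K$. By (4), the variance of $v^\top X(t)$ given the history at $s$ is therefore at least $c|v''|^2$ for $t\ge s+p^2$. This bounds $E|v''|^2$ as in (5).

Orthonormality of the $e_q$ gives, outside a negligible event,

$$
t_0|v'|^2\le\frac2d\int_s^{s+t_0}(v^\top X)^2dt+L^C|v''|^2.
$$

This proves (5).

*Step 2: decay of the weights.* The differential equation gives

$$
\frac{d}{dt}|w|^2=-2\kappa(w^\top X)^2.\tag{6}
$$

For $s\le t$ in one block, it also gives

$$
w(s)^\top X(t)=w(t)^\top X(t)+\kappa\int_s^t(w^\top X)(t')\,X(t')^\top X(t)\,dt'.
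$$

If $C_2$ is large in terms of $C_1$, then $\kappa\int_s^{s+t_0}|X|^2\le1$ outside a negligible event. In that case Cauchy–Schwarz and (6) yield

$$
\int_s^{s+t_0}(w(s)^\top X)^2\le4\int_s^{s+t_0}(w^\top X)^2=\frac2\kappa\big(|w(s)|^2-|w(s+t_0)|^2\big).
$$

With (5), we obtain $E|w(s+t_0)|^2\le(1-\kappa L^{-C})E|w(s)|^2+\text{negligible}$. A block contains at least $T/(8p^3)$ such intervals. For $C_1$ large, the final value $w_{\rm end}$ thus has negligible second moment.

*Step 3: the recursion.* On block $l$, we have $\kappa\int w^\top XX^\top\theta_i\,dt=\{c_i(x^{(l-1)})-w_{\rm end}\}^\top\theta_i$. Hence, before truncation,

$$
x^{(l)}=\mathbf 1_S+Bx^{(l-1)}+\zeta^{(l)}+\beta^{(l)},\qquad\zeta_i^{(l)}=\kappa\int_{\text{block }l}w^\top X_i\,dM_i,
$$

where $\beta^{(l)}$ has negligible second moment.

Truncation ensures $|w|^2\le|c_i(x^{(l-1)})|^2\le L^Cd$. So the integrand of $\zeta_i^{(l)}$ is $\prec\kappa d$, and by (6) its predictable variation is also $\prec\kappa d$. For $C_2$ large, (F1) shows that all $|\zeta_i^{(l)}|\le1$ outside a negligible event. The same holds for $\beta_i^{(l)}$. Then $\max_i|x^{(l)}_i|\le3/(1-\rho)$ for every $l$, truncation never acts, and

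$$
x^{(p)}-(I-B)^{-1}\mathbf 1_S=\sum_{l=1}^pB^{p-l}(\zeta^{(l)}+\beta^{(l)})-B^p(I-B)^{-1}\mathbf 1_S.
$$

The $\zeta_i^{(l)}$ are orthogonal across users and blocks, and $\|B\|\le\rho$. The mean squared error is therefore at most

$$
Cm^{-2}\sum_l\rho^{2(p-l)}m\,L^C\kappa d+\text{negligible}.
$$

This proves (a).

*Step 4: part (b).* Put $n=\lfloor m/2\rfloor$ and $d'=\min(d,n)$. Take a $d'$-regular bipartite network with $n$ followers and $n$ followed users. Every user who is not a follower is Poisson with rate one. A follower has intensity

$$
1+\frac{\vartheta}{d'}\sum_ja_{ij}\int_{[0,t)}e^{-(t-s)}\{dN_j(s)-ds\}.
$$

For $0\le\vartheta\le1/2$ this parameter lies in $\mathcal P(A)$, and $\psi=1+\vartheta n/m$. Compare $\vartheta=1/4$ with $\vartheta=1/4+\delta$, where $\delta=\frac14\sqrt{d'/(nT)}$. By (F4), the divergence is at most $nT\delta^2/d'=1/16$. The two-point method gives (b). ∎

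### C. Layered Networks with Hidden Loadings

#### C.1 The models

We identify a kernel with the causal convolution operator that it defines on $[0,T]$. A star denotes the adjoint for the pairing $\langle f,\nu\rangle=\int f\,d\nu$. Let $z$ be convolution with $\chi(t)=e^{-t}$, and put $V=2z-I$. All causal convolutions commute.

Let $a=L^{-C_0}$, where $C_0\ge5$ is fixed below. A *filter* is a kernel $f=azP(z)$, where $P(x)=\sum_nP_nx^n$ is a polynomial with $\sum_n|P_n|2^n\le2$. Since $\int e^{t/2}\chi=2$, a filter satisfies

$$
|f(t)|\le2ae^{-t/2},\qquad\int e^{t/2}|f|\le4a.
$$

Laplace transformation gives $\varphi_q=\sqrt2\,z(-V)^q$. Substituting $z=(I+V)/2$ in $P$ shows that the Laguerre coefficients of a filter are $O(a2^{-q})$. The kernel $e^{-t/2}$ equals $4z(3I-V)^{-1}$. Its coefficients are thus $O(3^{-q})$, and those of its convolution with a filter are $O(a2^{-q})$.

Fix a width $D$ with $\max(T,L^2)\le D\le m$. A *layered network* has at most $m$ users, arranged as follows.

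- A *unit* $i$ is either one user with weight $s_\iota=1$, or two *twins* with weights $s_\iota=\pm2^{-1/2}$. We write $\iota\in i$ for its users.
- Units lie in at most $L$ layers. Unit $i$ follows a set $\mathcal N_i$ of units in earlier layers, meaning that each of its users follows each of their users. Each unit follows, and is followed by, at most $LD/2$ units.
- Each unit has a *loading* $u_i$ with $|u_i|\le L+1$. Each edge has a filter $f_{ij}$ that depends only on the two layers.

Put $\widetilde N_\iota=dN_\iota-dt$ and $h_0(t)=L^{-2}e^{-t/2}$. For $\iota\in i$, define

$$
\lambda_\iota=1+b_i+s_\iota u_i\,\xi_i(u),\qquad
b_i=\frac1D\sum_{j\in\mathcal N_i}\sum_{\iota'\in j}h_0\widetilde N_{\iota'},\qquad
\xi_i(u)=\frac1D\sum_{j\in\mathcal N_i}u_jf_{ij}Z_j,\tag{7}
$$

where $Z_j=\sum_{\iota\in j}s_\iota\widetilde N_\iota$.

There is one exception. Section C.2 uses sets of $D$ single-user *source* units with loading one and a common followed set. For these we put $Z_j=\widetilde N_j-b_j\,dt$. A unit that follows sources follows exactly one such set, together with all units that those sources follow.

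Model (7) is an instance of (1). The kernel from $\iota'\in j$ to $\iota\in i$ is

$$
D^{-1}(h_0+s_\iota s_{\iota'}u_iu_jf_{ij}).
$$

If $i$ follows sources through a filter $f$, and those sources follow $j$, the term $-D^{-1}s_\iota u_i\,f*h_0$ is added. Since $a\le L^{-5}$, every kernel lies between $0$ and $2h_0/D$. Row sums, column sums and $\int\|h\|$ are at most $4/L$. The background is

$$
\mu_\iota(t)=1-\sum_{\iota'}\int_0^th_{\iota\iota'}\ge1/2.
$$

Together with the coefficient bounds above, this verifies Assumptions 1–3. In particular, $\lambda_\iota\ge1/2$ for all loadings and all paths. Given the loadings and the earlier layers, the users of a layer are independent Poisson processes.

*Visible* units have fixed loadings. *Hidden* units have independent loadings with density proportional to $e^{-\Phi}$, where

$$
\Phi(x)=\frac{x^2}2+\frac{(|x|-L)_+^3}{L+1-|x|},\qquad|x|<L+1.
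$$

This density is symmetric and $\Phi''\ge1$. Both $E\{\Phi'(u_i)-u_i\}^2$ and $|Eu_i^2-1|$ are negligible.

Let $H^1$ be the Sobolev space on $[0,T]$, and let $H^{-1}$ be its dual, with norm $\|\cdot\|_-$. Differentiation shows that $z$ and $z^*$ map $L^2$ to $H^1$. By duality they map $H^{-1}$ to $L^2$. All these operator norms are bounded uniformly in $T$.

**Lemma 2.** *The following hold uniformly over layered networks and true loadings, with exponents of $L$ that do not depend on $C_0$.*

*(a) $EZ_j=0$, and $b_i(t),\,\xi_i(t),\,\lambda_\iota(t)-1\prec D^{-1/2}$. For a filter $f$ and a fixed unit vector $c$, $\sum_\iota c_\iota(f\widetilde N_\iota)(t)\prec1$.*

*(b) $\|Z_j\|_-^2\prec T$ and $\sup_t|fZ_j(t)|\prec a$. For a fixed set $J$ of units in one layer, the map $c\mapsto\sum_{j\in J}c_jZ_j$ into $H^{-1}$ has norm $\prec(|J|+T)^{1/2}$.*

*(c) Let $\ell$ be the log-likelihood of the hidden loadings. Outside a negligible event, $\nabla^2\ell\preceq L^Ca\,I$ on the whole cube of loadings.*

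*Proof.* (a) Induction over layers gives $E\widetilde N=0$, and hence $EZ_j=0$. Since $\int\|h\|\le1/2$, the supremum and $L^2$ norms of $\widetilde f$ in (4) are at most twice those of $f$. By (F1), convolving $\widetilde N$ with a vector kernel of length at most $xe^{-t/2}$ gives a variable that is $\prec x$ at each time. For $b_i$ and $\xi_i$ we may take $x=L^CD^{-1/2}$.

(b) The total variation of $Z_j$ on each unit interval is $\prec1$. This gives the supremum bound. It also gives the bound on $\|Z_j\|_-$, by the Sobolev inequality on unit intervals and Cauchy–Schwarz.

Given the earlier layers, the $Z_j$ are independent. The covariance of $Z_j$ is multiplication by $\sum_{\iota\in j}s_\iota^2\lambda_\iota$, and by (a) its mean has squared $L^2$ norm $\prec T/D$. Thus the conditional mean of $Z_j\otimes Z_j$ has norm $\prec1$, and (F2) applies.

(c) In this proof, put $X_i(t)=(f_{ij}Z_j(t))_{j\in\mathcal N_i}$, so that $\xi_i(x)=D^{-1}x_{\mathcal N_i}^\top X_i$. By (b), both $\sup_t|X_i|^2$ and $\|\int X_iX_i^\top dt\|$ are $\prec a^2D$.

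Given the earlier layers, and outside a negligible event, $N_\iota$ can be embedded in a homogeneous Poisson process of rate $L^C$. Condition on the number of points of that process and apply (F2). This gives $\|\int X_iX_i^\top dN_\iota\|\prec a^2D$. Therefore, simultaneously for all $x$,

$$
\int\xi_i(x)^2\,dN_\iota\prec a^2|x_{\mathcal N_i}|^2/D.\tag{8}
$$

Let $u$ be the true loading vector, let $u'$ be any point of the cube, and let $x$ be a direction supported on the hidden units. Dropping a nonpositive term,

$$
x^\top\nabla^2\ell(u')x\le2\sum_i\sum_{\iota\in i}s_\iota x_i\int\xi_i(x)\Big\{\frac{dM_\iota}{\lambda_\iota(u)}+\Big(\frac1{\lambda_\iota(u')}-\frac1{\lambda_\iota(u)}\Big)dN_\iota\Big\}.
$$

The difference of reciprocals is at most $4|u_i'\xi_i(u')-u_i\xi_i(u)|$ in absolute value. By Cauchy–Schwarz and (8), its contribution is

$$
\prec a^2D^{-1/2}\sum_i|x_i|\,|x_{\mathcal N_i}|\le a^2\sqrt L\,|x|^2 .
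$$

The martingale contribution is $2\sum_ix_iJ_i^\top x$, where $J_i=D^{-1}\sum_{\iota\in i}s_\iota\int X_i\,dM_\iota/\lambda_\iota$, padded with zeros outside $\mathcal N_i$. By (F1), $|J_i|^2\prec a^2T/D\le a^2$.

Given the earlier layers, the $J_i$ of one layer are independent. The second moment matrix of $J_i$ is supported on $\mathcal N_i$ and has norm $\prec a^2/D$. Each unit has at most $LD$ followers, so these matrices have a sum of norm $\prec a^2$. By (F2), $\|\sum_iJ_iJ_i^\top\|\prec a^2$. The martingale contribution is thus $\prec a|x|^2$. ∎

We take $C_0$ so large that the bound in (c), and one further bound of the form $L^Ca$ in Step 2 below, are at most $1/2$. The posterior of the hidden loadings in any layered network is then strongly log-concave outside a negligible event.

#### C.2 Concealing a causal effect

From now until Section E, assume the conditions of Theorem 2 with $C_3$ large, and put $D=\lfloor d/L^2\rfloor$. Note that

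$$
8\le k\le\frac{10L}{\log\Delta},\qquad2k+3\le L,\qquad\frac TD\le\frac{2L^2}\Delta,\qquad\Delta^{k}\ge m^8.\tag{9}
$$

The exponents of $L$ below do not increase when $C_3$ is increased.

A *chain* consists of $k$ layers of $D$ hidden twin units, followed by a layer $k+1$ of $D$ sources. Each unit follows all units in earlier layers. Put $F=az^2$, so that $F$ and $F^*$ map $H^{-1}$ to $H^1$ with norm $O(a)$. The filter from layer $q$ to layer $l>q$ is $H_{lq}=-(-F)^{l-q}$, and $H_{lq}=0$ for $l\le q$.

Let $u_l$ be the loading vector of layer $l$. Define

$$
\mathcal Z_lc=D^{-1/2}\sum_{j\in\text{layer }l}c_jZ_j,\qquad U_l=\mathcal Z_lu_l,\qquad y=HU,\qquad\varepsilon=U-y.
$$

Then $\xi_j=D^{-1/2}y_l$ in layer $l$. Also $\varepsilon_l=\sum_{q\le l}(-F)^{l-q}U_q$, so $U_l=\varepsilon_l+F\varepsilon_{l-1}$ with $\varepsilon_0=0$.

The *output* of the chain is

$$
Y(u)=\sum_{l=1}^{k+1}\Gamma_l\varepsilon_l=\sum_{q=1}^{k+1}\Gamma_q'U_q,
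$$

where

$$
\Gamma_l=a^kFV^{2(k+1-l)}(-F)^{l-1},\qquad\Gamma'_q=\sum_{l\ge q}\Gamma_l(-F)^{l-q}.
$$

Each $\Gamma'_q$ is a filter, because $(k+1)(25a)^k\le1$. Since $k$ is even, the sources act on the output with total weight

$$
\int\Gamma'_{k+1}=a^{2k+1}>0.\tag{10}
$$

The next lemma says that, despite this effect, the posterior law of the output is almost symmetric about zero.

**Lemma 3.** *Let $\mathcal D$ be the data of a chain, and let $\pi$ be the posterior of its hidden loadings. Given $\mathcal D$, one can draw $u$ and $u'$, each with law $\pi$, so that*

$$
E\|Y(u)+Y(u')\|^2\le L^C.
$$

*Proof.* A bar denotes a posterior mean. By Lemma 2, $\|\mathcal Z_l\|\prec1$ and $\|y_l\|^2\prec T$. On the negligible sets of data excluded below, we take $u'=u$.

*Step 1: the posterior score is almost affine.* Put $\eta=y+H^*\varepsilon$ and $\alpha_l=1+D^{-1}E(\|y_l\|^2\mid\mathcal D)$. We claim that, for $l\le k$,

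$$
\nabla_{u_l}\log\pi=-\alpha_lu_l+\mathcal Z_l^*\eta_l+r_l,\qquad E|r|^2\le L^CT/D.\tag{11}
$$

A posterior draw has the same joint law with $\mathcal D$ as the true loadings, so we may compute at the latter. For a unit $j$ in layer $l$,

$$
\partial_j\ell=\sum_{\iota\in j}s_\iota\int\xi_j\frac{dM_\iota}{\lambda_\iota}+\frac1D\sum_{i:\,j\in\mathcal N_i}u_i\sum_{\iota\in i}s_\iota\int(f_{ij}Z_j)\frac{dM_\iota}{\lambda_\iota}.
$$

Replace each $1/\lambda_\iota$ by $1$. By the martingale isometry and Lemma 2, the error has second moment at most $L^CT/D^2$ in each of the $kD$ coordinates.

Put $M_j=\sum_{\iota\in j}s_\iota M_\iota$. As measures, $M_j=Z_j-D^{-1/2}u_jy_l$. Therefore

$$
\mathcal M_l:=D^{-1/2}\sum_{j\in\text{layer }l}u_jM_j=\varepsilon_l-(|u_l|^2/D-1)y_l.\tag{12}
$$

The modified score of layer $l$ is

$$
\mathcal Z_l^*\{y_l+(H^*\mathcal M)_l\}-D^{-1}\|y_l\|^2u_l .
$$

Under the prior, $|u_l|^2/D-1\prec D^{-1/2}$. Replacing $\mathcal M$ by $\varepsilon$ thus causes an error $\prec\sqrt{T/D}$.

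Next, $\big|\nabla\|y_l\|^2\big|\prec\|y_l\|$. By (F3), the posterior variance of $\|y_l\|^2$ is $\prec T$. Replacing $\|y_l\|^2$ by its posterior mean causes an error with second moment at most $L^CT/D$. Finally, the prior score is $-u_l$ up to an error with negligible second moment. This proves (11).

*Step 2: symmetry about the mean.* The affine part of (11) is the gradient of

$$
Q(u)=-\tfrac12\sum_{l\le k}\alpha_l|u_l|^2+\langle HU,U\rangle-\tfrac12\|HU\|^2.
$$

The last two terms have Hessian of norm $\prec a$. By the choice of $C_0$, the density $\pi_0\propto e^Q$ is a strongly log-concave Gaussian outside a negligible event. By (F3), $W_2^2(\pi,\pi_0)\le4E_\pi|r|^2$.

The Gaussian is symmetric about its mean, and the two means differ by at most $W_2(\pi,\pi_0)$. So $\pi$ is within $4W_2(\pi,\pi_0)$ of its own reflection about $\bar u$. We can therefore couple $u,u'\sim\pi$ so that

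$$
E\big(|u+u'-2\bar u|^2\mid\mathcal D\big)\le64E_\pi|r|^2.
$$

The map $Y$ is affine, and its linear part has norm $\prec1$. It remains to prove that $E\|\bar Y\|^2\le L^C$.

*Step 3: decay along the chain.* Put $w=(I-H^*)\varepsilon$, with $w_0=w_{k+2}=0$. Then $\varepsilon_l=w_l+F^*w_{l+1}$ and $\eta=U-w$. Consequently,

$$
\eta_l=Fw_{l-1}+1\{l>1\}FF^*w_l+F^*w_{l+1}.\tag{13}
$$

Given the loadings and the earlier layers, the mean of $\mathcal Z_l\mathcal Z_l^*=D^{-1}\sum_jZ_j\otimes Z_j$ is multiplication by an average of intensities, plus an operator of norm $\prec T/D$. That average differs from $1$ by $\prec\sqrt{T/D}$ in $L^2$. Since $H^1$ embeds in $L^\infty$ and $\alpha_l-1\prec T/D$, (F2) gives

$$
\|\alpha_l^{-1}\mathcal Z_l\mathcal Z_l^*-I\|_{H^1\to H^{-1}}\prec\sqrt{T/D}.
$$

For $C_3$ large, this norm is at most $\Delta^{-1/4}/3$ outside a negligible event.

The posterior density vanishes at the boundary of the cube, so its score has mean zero. By (11), $\alpha_l\bar u_l=\mathcal Z_l^*\bar\eta_l+\bar r_l$. Hence, for $l\le k$,

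$$
\bar w_l=\mathcal Z_l\bar u_l-\bar\eta_l=(\alpha_l^{-1}\mathcal Z_l\mathcal Z_l^*-I)\bar\eta_l+\alpha_l^{-1}\mathcal Z_l\bar r_l .
$$

Put $\omega_l=\max_{q\le l}\|\bar w_q\|_-$. By (13),

$$
\omega_l\le\Delta^{-1/4}\omega_{l+1}+L^C|\bar r|,\qquad l\le k.
$$

Also $\omega_{k+1}\prec\sqrt D$, because the loadings are bounded by $L+1$. Iterating and using (9) and (11), we obtain

$$
E\|\bar w_1\|_-^2\le L^C.\tag{14}
$$

*Step 4: the output involves only the far end of the chain.* We have

$$
Y=\Gamma_1w_1+\sum_{l=2}^{k+1}(\Gamma_l+\Gamma_{l-1}F^*)w_l.
$$

The integral kernel of $zz^*$ is $\frac12(e^{-|t-s|}-e^{-t-s})$. Thus $Vz^*=z-\chi\otimes\chi$, and

$$
V^2F^*=F-a\,(z\chi\otimes\chi+V\chi\otimes z\chi).
$$

When this is substituted into $\Gamma_{l-1}F^*$, the term $F$ gives exactly $-\Gamma_l$. Each summand with $l\ge2$ therefore has norm at most $C(|\langle\chi,w_l\rangle|+|\langle z\chi,w_l\rangle|)$.

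For $\phi\in\{\chi,z\chi\}$,

$$
\langle\phi,w_l\rangle=\sum_{q\ge l}\langle(-F)^{q-l}\phi,\varepsilon_q\rangle .
$$

The test functions are deterministic, with $L^2$ norm at most one. By (12) and the martingale isometry, these pairings have second moments at most $L^C$. By Jensen's inequality, so do their posterior means. Together with (14), this gives $E\|\bar Y\|^2\le L^C$. ∎

#### C.3 Passing the symmetry to a new layer

Consider a layered network whose data $\mathcal D$ include its edges, which may be random. Append a layer whose edges and loadings are drawn independently of everything before.

Given $\mathcal D$, let $u$ and $u'$ be coupled posterior draws of the earlier loadings that enter the new layer. They are drawn independently of the new edges and loadings. Define

$$
\mathcal E=\sum_{i\in\text{new layer}}E\|\xi_i(u)+\xi_i(u')\|^2.
$$

**Lemma 4.**

*(a) Suppose that all new loadings equal $\sigma\delta$, with $\sigma=\pm1$ and $0<\delta\le1$. Let $P_\sigma$ be the law of all the data. Then $\mathrm{KL}(P_+\|P_-)\le2\delta^2\mathcal E$.*

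*(b) Suppose that the new units are hidden. Given the enlarged data, there are coupled posterior draws $v,v'$ of their loadings with $E|v+v'|^2\le8(L+1)^2\mathcal E+1$.*

*Proof.* (a) Generate the new layer from $u$ under $P_+$ and from $u'$ under $P_-$. The intensities differ by $s_\iota\delta\{\xi_i(u)+\xi_i(u')\}$. Apply (F4) and the data processing inequality.

(b) Let $\mathcal D'$ be the enlarged data. The prior of the new loading vector $v$ is symmetric, so the same argument gives

$$
\mathrm{KL}\big(\mathrm{law}(\mathcal D',v)\,\|\,\mathrm{law}(\mathcal D',-v)\big)\le2(L+1)^2\mathcal E.
$$

The left side is the expected divergence of the posterior of $v$ from its reflection about zero. By Lemma 2(c) and (F3), that reflection is strongly log-concave outside a negligible event. Talagrand's inequality then gives the coupling. On the exceptional event, use the bound on the loadings. ∎

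### D. Proof of Theorem 2

*Step 1: the network.* Put

$$
R=\big\lfloor\{m/((4k+4)D)\}^{1/k}\big\rfloor,\qquad n_s=R^sD.
$$

By (9), $1\le R\le\Delta^{1/8}\le D/T$. Also $n_k\ge2^{-k}m/(4k+4)$.

A *module of level $0$* is a chain followed by an output layer of $n_0=D$ hidden twin units. Each output unit follows the whole chain through the filters $\Gamma'_q$, so its input is $D^{-1/2}Y$.

A *module of level $s+1$* consists of $R$ independent modules of level $s$ and a new output layer of $n_{s+1}$ hidden twin units. Each new unit independently follows a uniformly chosen set of $D$ of the $Rn_s=n_{s+1}$ previous output units, through the filter $az$.

To one module of level $k$, append a terminal layer of $n_k$ single users, connected in the same way. All terminal loadings equal $\sigma\delta$, where $\sigma=\pm1$.

With negligible probability, some unit receives more than $2D$ followers in a random step. If so, delete all edges of that step. The construction has $2k+3$ layers, $(4k+4)n_k\le m$ users, and degree at most $d$. The remaining users are isolated Poisson processes of rate one.

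*Step 2: information does not accumulate.* Let $\mathcal E_s$ be the quantity $\mathcal E$ for the output layer of a level-$s$ module. Let $\mathcal E_{k+1}$ be that for the terminal layer. Lemma 3 gives $\mathcal E_0\le L^C$.

To bound $\mathcal E_{s+1}$, apply Lemma 4(b) independently in each of the $R$ modules. For each of their output units $j$, put $\Xi_j=(v_j+v_j')\,azZ_j$. Averaging over the new edges gives

$$
\mathcal E_{s+1}\le\frac1D\sum_jE\|\Xi_j\|^2+\frac1{Rn_s}E\Big\|\sum_j\Xi_j\Big\|^2.\tag{15}
$$

Indeed, a given unit is chosen with probability $D/(Rn_s)$, and all pairs are chosen with a common probability at most the square of this. Deleting edges only lowers the left side.

By Lemma 2(b), the first term of (15) is at most $L^C(RT/D)(\mathcal E_s+1)$.

For the second term, group the sum by module. The $R$ partial sums are independent. Each has mean zero, since both $v$ and $v'$ have the true joint law with the data, and $EZ_j=0$ given the true loadings. By Lemma 2(b), each has second moment at most $L^Cn_s(\mathcal E_s+1)$. The second term is thus at most $L^C(\mathcal E_s+1)$.

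Since $RT\le D$, we have $\mathcal E_{s+1}\le L^C(\mathcal E_s+1)$. The same argument with $R=1$ applies to the terminal layer. Hence $\mathcal E_{k+1}\le L^{Ck}$.

Choose $\delta=L^{-C'k}$ so that Lemma 4(a) gives $\mathrm{KL}(P_+\|P_-)\le1/100$. This divergence is the average over the edges of the conditional divergence. We can therefore fix a network $A$, with no deleted edges, on which the divergence is at most $1/50$. By Pinsker's inequality, on this network

$$
\mathrm{TV}(P_+,P_-)\le1/10.\tag{16}
$$

*Step 3: reduction to finitely many groups.* Replace the prior of each hidden loading by its $k$-point Gauss quadrature. This is a symmetric law on $(-L-1,L+1)$ with the same first $2k-1$ moments. We show that $P_\pm$ change by $o(1)$ in total variation.

Fix all loadings except $u_j=x$. The intensities are affine in $x$, say $\lambda^0_\iota+x\zeta_\iota$. Here $\zeta_\iota=s_\iota\xi_j$ for $\iota\in j$, and $\zeta_\iota=D^{-1}s_\iota u_if_{ij}Z_j$ when $\iota$ belongs to a follower $i$ of $j$. All other $\zeta_\iota$ vanish. By Lemma 2, uniformly in $x$,

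$$
\mathcal V(T)\prec T/D,\qquad\text{where }\mathcal V(t)=\sum_\iota\int_0^t\zeta_\iota^2/\lambda_\iota^0 .
$$

Switch off the term $x\zeta$ when $\mathcal V$ reaches $v_0=L^CT/D$. For $C$ large, this changes the law by a negligible amount.

The likelihood ratio with respect to $x=0$ is now

$$
\Lambda_x=\prod_{\text{events}}(1+x\zeta/\lambda^0)\,\exp\Big(-x\sum_\iota\int\zeta_\iota\Big)=\sum_{q\ge0}I_qx^q,
$$

an entire function of $x$. For complex $x$, the process $|\Lambda_x|^2e^{-|x|^2\mathcal V}$ is a nonnegative local martingale under the law with $x=0$. Thus $E_0|\Lambda_x|^2\le e^{|x|^2v_0}$. Parseval's identity on the circle $|x|=v_0^{-1/2}$ gives $E_0I_q^2\le ev_0^q$.

The two priors agree on the terms with $q<2k$. For $C_3$ large, exchanging them therefore costs, in total variation, at most

$$
C\sum_{q\ge2k}\{(L+1)\sqrt{v_0}\}^q+\text{negligible}\le C\Delta^{-k/2}+\text{negligible}\le Cm^{-4}.
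$$

We make at most $m$ exchanges, one at a time. So (16) holds for the discrete priors, up to $o(1)$.

Label each user by its layer and the value of $s_\iota u_i$. Degrees are constant within layers, and kernels depend only on the two labels. Backgrounds depend only on the label, because the signed kernels from two twins cancel in a row sum. Thus (2) holds with at most $(2k+1)k+3\le3k^2$ groups.

*Step 4: separation of the influences.* The vector $x=(I-B)^{-1}\mathbf 1$ solves $x=\mathbf 1+Bx$. This is equation (7) with $\lambda$ and $\widetilde N$ replaced by $x$, and each kernel replaced by its integral. Mark the resulting quantities by a circle. Then $Z_j^\circ=u_j\xi_j^\circ$ for twin units, and $Z_j^\circ=1+\xi_j^\circ$ for sources.

By induction, $\xi^\circ=0$ throughout each chain. By (10), $\xi^\circ=a^{2k+1}$ in the level-$0$ output layers. In all later layers,

$$
\xi_i^\circ=\frac aD\sum_{j\in\mathcal N_i}u_j^2\,\xi_j^\circ .
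$$

Here $u_j$ is independent of $\xi_j^\circ$, and $Eu_j^2\ge1/2$. The sign $\sigma$ enters $\psi$ only through $m^{-1}\sigma\delta\sum_{\text{terminal}}\xi_i^\circ$. The prior means therefore satisfy

$$
E_+\psi-E_-\psi\ge2\delta\,\frac{n_k}m\,a^{2k+1}(a/2)^{k+1}\ge4L^{-C_4k}
$$

for an absolute constant $C_4$.

Changing one hidden loading changes only the rows and columns of $B$ that belong to that unit. By the resolvent identity and Assumption 1, it changes $\psi$ by at most $C/m$. The Efron–Stein inequality gives $\mathrm{Var}_\pm\psi\le C/m$.

Enlarge $C_3$ so that $C_3\ge40C_4$. By (9), $L^{-C_4k}\ge m^{-1/4}$. Under each prior, $\psi$ is thus within $L^{-C_4k}$ of its mean with probability $1-o(1)$.

Suppose that an estimator had error below $L^{-C_4k}$ with probability above $2/3$ at every parameter with at most $3k^2$ groups. Comparing it with the midpoint of the two prior means would give a test of $\sigma$ whose two error probabilities sum to at most $2/3+o(1)$. By (16) and Step 3, that sum is at least $9/10-o(1)$. This contradiction proves the first assertion. The second follows from (9). ∎

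### E. Proof of Theorem 3

Take $k$ as in Theorem 2, so that $k\le10/\epsilon$. Form layers $0,\dots,k+1$, each of $n=\lfloor m/(k+2)\rfloor$ single users, and put $D=nd/m$. Let $\mathcal N_i$ be the set of users in the preceding layer whom $i$ follows in $A$. All other edges carry zero kernels, and leftover users are Poisson with rate one.

Outside a negligible event, all in-degrees and out-degrees between consecutive layers lie in $[D/2,2D]$. If this fails for a pair of layers, set the kernels between them to zero.

Layer $0$ has loadings $1$. Layers $1,\dots,k$ are hidden, and layer $k+1$ has loadings $\sigma\delta$. Use the filter $az$ throughout, and take $h_0(t)=L^{-2}e^{-t}$. All kernels are then nonnegative multiples of $e^{-t}$ bounded by $2h_0/D$. Lemmas 2 and 4 hold with the same proofs.

Let $\mathcal E_s$ be the quantity $\mathcal E$ for layer $s$. Lemma 2(a) gives $\mathcal E_1\le L^Cm$. Inequality (15) holds with $R=1$ and $n_s=n$. By Lemma 2(a), its second term is at most

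$$
4n^{-1}E\Big\|\sum_jv_j\,azZ_j\Big\|^2\le L^CT.
$$

Therefore

$$
\mathcal E_{s+1}\le L^C(T/D)(\mathcal E_s+1)+L^CT\le\Delta^{-1/2}\mathcal E_s+2L^CT .
$$

Since $\Delta^k\ge m^8$, we obtain $\mathcal E_{k+1}\le L^CT$.

Choose $\delta=L^{-C'}T^{-1/2}$ so that Lemma 4(a) gives $\mathrm{KL}(P_+\|P_-)\to0$. By Markov's inequality, the divergence conditional on $A$ tends to zero in probability.

Fix such an $A$ satisfying the degree bounds, and use the notation of Step 4 in Section D. Now $Z_j^\circ=1+b_j^\circ+u_j\xi_j^\circ$. A hidden loading $u_j$ is centered and independent of $(b_j^\circ,\xi_j^\circ)$, so $E(u_jZ_j^\circ)=Eu_j^2\,E\xi_j^\circ$. Induction gives $E\xi_i^\circ\ge(a/4)^s$ in layer $s\ge1$. Hence

$$
E_+\psi-E_-\psi\ge2\delta\,\frac nm\,(a/4)^{k+1}\ge L^{-C(\epsilon)}T^{-1/2}.
$$

As before, $\mathrm{Var}_\pm\psi\le C/m$. Since $T\le m^{1-\epsilon}$, the standard deviations are of smaller order than this gap. The testing argument of Step 4 in Section D completes the proof. ∎
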